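# Small semidefinite certificates for robust linear inequalities with arbitrary bounded uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an alternative theorem, with a tolerance $\varepsilon$ on the uncertainty sets, for robust linear inequality systems whose data depend affinely on parameters from arbitrary subsets of the unit ball of $\mathbb R^s$, where $s\ge2$ is fixed. The dual statement has one linear matrix inequality per constraint, of order at most $\varepsilon^{-(s-1)/5}$ up to logarithmic factors. A dual statement of the same form built from linear inequalities needs $\varepsilon^{-(s-1)/4}$ of them in the worst case, again up to logarithmic factors. Thus, in every fixed dimension, projected spectrahedra approximate convex bodies at a strictly better worst-case rate than projected polytopes. We then derive optimality conditions for weakly Pareto solutions of robust linear multiobjective problems.

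*Keywords:* Alternative theorem; Linear matrix inequality; Semi-infinite program; Approximation of convex bodies; Positive semidefinite rank

## 1. Introduction

We study the *uncertain linear inequality* system

$$x\in\mathbb R^n,\quad a_j(u_j)^\top x\le b_j(u_j),\quad j=1,\dots,q,\tag{SU}$$

in which $a_j:\mathbb R^s\to\mathbb R^n$ and $b_j:\mathbb R^s\to\mathbb R$ are affine and $u_j$ is only known to lie in a set $U_j\subset\mathbb R^s$. Its *robust counterpart* (see [4]) is

$$x\in\mathbb R^n,\quad a_j(u_j)^\top x\le b_j(u_j),\quad\forall u_j\in U_j,\ j=1,\dots,q.\tag{SR}$$

Chuong [8] gave an alternative theorem for (SR) whose dual statement is a semidefinite program. It assumes that a certain cone is closed and that every $U_j$ is a compact *spectrahedron*, that is, a set of the form

$$\Big\{v\in\mathbb R^t\ \Big|\ A^0+\sum_{i=1}^t v^iA^i\succeq0\Big\}\tag{1.1}$$

with symmetric $m\times m$ matrices $A^i$. We call $m$ the *order*. As is pointed out in [8], alternative theorems for arbitrary index sets generally give no checkable certificate. We ask how large a certificate of this form must be if the $U_j$ are arbitrary bounded sets and may be enlarged by $\varepsilon$.

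The classical answer is discretization. By the theorems of Dudley [9] and Bronshtein and Ivanov [7], polytopes with $O(\varepsilon^{-(s-1)/2})$ facets or vertices suffice; see also [1]. Projections of higher-dimensional sets do much better in special cases, such as balls [5]. Kwan, Sauermann and Zhao [14], building on Shitov [16], showed that they save a square root for random polytopes in a ball. Approximation by projected spectrahedra is studied in [3]. Counting arguments [2,6] show that projected polytopes cannot achieve an exponent below $(s-1)/4$ for all convex bodies. We know of no published bound for arbitrary bodies in every fixed dimension that improves on the exponent $(s-1)/2$.

We show that projected spectrahedra achieve the exponent $(s-1)/5$, up to logarithmic factors. This is below the limit for linear programming. The bound concerns the order of the matrices, and the number of multipliers may be as large as its square. We do not claim that the exponent is optimal, and we do not analyse the time needed to construct the matrices.

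Section 2 states the alternative theorem, reduces it to a factorization theorem, and gives the lower bound for linear certificates. Section 3 proves the factorization theorem. Section 4 treats robust multiobjective optimization.

## 2. Robust alternative theorem for arbitrary uncertainty sets

We write $\mathbb B$ for the closed Euclidean unit ball, $|\Omega|$ for volume or cardinality, and $[n]:=\{1,\dots,n\}$. The symbol $\log$ denotes the logarithm to base 2. For $U\subset\mathbb R^s$ put $U^\varepsilon:=\operatorname{cl}\operatorname{conv}U+\varepsilon\mathbb B$. Let $X$ be the solution set of (SR), and let $X_\varepsilon\subset X$ be the solution set when each $U_j$ is replaced by $U_j^\varepsilon$.

**Theorem 2.1** (Robust alternative theorem). *For each $s\ge2$ there is a constant $C$ with the following property. Let $0<\varepsilon<1/2$ and let $U_1,\dots,U_q\subset\mathbb B\subset\mathbb R^s$ be nonempty. Then there are compact spectrahedra $V_j=\{v\in\mathbb R^{t_j}\mid A_j^0+\sum_iv^iA_j^i\succeq0\}$ of order*

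$$m_j\le C\varepsilon^{-(s-1)/5}\log^C(1/\varepsilon)\tag{2.1}$$

*and affine maps $\pi_j$, depending only on $U_j$ and $\varepsilon$, such that*

$$U_j\subset\pi_j(V_j)\subset U_j^\varepsilon\tag{2.2}$$

*and the following holds. Given any affine $a_j,b_j$ and any $(c_l,r_l)\in\mathbb R^n\times\mathbb R$, $l\in[p]$, write $a_j(\pi_j(v))=\hat a_j^0+\sum_iv^i\hat a_j^i$ and $b_j(\pi_j(v))=\hat b_j^0+\sum_iv^i\hat b_j^i$, and consider the statements:*

(i) $\{x\in X\mid c_l^\top x<r_l,\ l\in[p]\}\ne\emptyset$;

(i$_\varepsilon$) $\{x\in X_\varepsilon\mid c_l^\top x<r_l,\ l\in[p]\}\ne\emptyset$;

(ii) *there are $\nu_0,\dots,\nu_p\ge0$ with sum $1$, $\lambda_j^0\ge0$ and $\lambda_j^i\in\mathbb R$ such that*

$$\sum_{l=1}^p\nu_lc_l+\sum_{j=1}^q\sum_{i=0}^{t_j}\lambda_j^i\hat a_j^i=0,\qquad \nu_0+\sum_{l=1}^p\nu_lr_l+\sum_{j=1}^q\sum_{i=0}^{t_j}\lambda_j^i\hat b_j^i=0,$$

$$\sum_{i=0}^{t_j}\lambda_j^iA_j^i\succeq0,\quad j\in[q].$$

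*Then at least one of* (i) *and* (ii) *holds, and at most one of* (i$_\varepsilon$) *and* (ii) *holds.*

No closedness or solvability assumption is needed.

A *kernel* is a real function $K$ on a product of two sets. Its *positive semidefinite rank* $\operatorname{rk}K$ is the least $r$ such that $K(x,y)=\operatorname{tr}(A(x)B(y))$ with positive semidefinite $r\times r$ matrices $A(x),B(y)$; see [10]. This rank is subadditive under sums of kernels and under partitions of the domain into *rectangles*, that is, product sets. It does not increase when rows or columns are replaced by nonnegative combinations of rows or columns.

The proof of Theorem 2.1 rests on the next result, where $f^*$ is the Fenchel conjugate of $f$.

**Theorem 2.2** (Factorization). *Let $d\ge1$, $Q:=[-1,1]^d$, and let $f:\mathbb R^d\to\mathbb R$ be convex with*

$$\big|f(x)-\tfrac12\|x\|^2\big|\le d+1\quad\text{for all }x.\tag{2.3}$$

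*Put $S(x,y):=f(x)+f^*(y)-x^\top y$. For $0<\varepsilon<1/2$, the kernel $S+\varepsilon$ on $Q\times Q$ satisfies*

$$\operatorname{rk}(S+\varepsilon)\le C\varepsilon^{-d/5}\log^C(1/\varepsilon),$$

*where $C$ depends only on $d$.*

**Proof of Theorem 2.1.** Fix $j$ and put $d:=s-1$. Choose a polytope $P_j$ with $U_j\subset P_j\subset U_j^{\varepsilon/2}$. Let $h$ be the support function of $P:=P_j/2\subset\mathbb B$. Since $|h(x,1)|\le1+\|x\|^2/2$, the function

$$f(x):=\max\{h(x,1),\ \tfrac12\|x\|^2-d-1\}$$

satisfies (2.3) and equals $h(x,1)$ on $Q$. For $u=(y,u^s)\in P$ we have $y\in Q$ and $f^*(y)\le-u^s$. For $x\in Q$,

$$h(x,1)+\varepsilon/4-u^\top(x,1)=\big(S(x,y)+\varepsilon/4\big)+\big(-f^*(y)-u^s\big).$$

We apply Theorem 2.2, and treat the other facets of the cube $[-1,1]^s$ in the same way. This gives positive semidefinite matrices, of an order bounded as in (2.1), with

$$h(\xi)+\varepsilon/4-u^\top\xi=\operatorname{tr}(A(\xi)B(u))\qquad(\|\xi\|_\infty=1,\ u\in P).$$

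As in [12,17], consider the pairs $(u,Z)$ satisfying

$$Z\succeq0,\quad\operatorname{tr}Z\le R,\quad h(\xi)+\varepsilon/4-u^\top\xi=\operatorname{tr}(A(\xi)Z)\ \text{ whenever }\|\xi\|_\infty=1,$$

where $R$ is the maximum of $\operatorname{tr}B(u)$ over the vertices of $P$. The equations define an affine subspace. In coordinates on this subspace, the pairs form a spectrahedron $V_j$. Its projection to $u$ contains $P$ and lies in $P+(\varepsilon/4)\mathbb B$. So $V_j$ is compact, and $\pi_j(u,Z):=2u$ gives $P_j\subset\pi_j(V_j)\subset U_j^\varepsilon$.

**[Not (i) $\Rightarrow$ (ii)]** The system in (i) remains unsolvable when each $U_j$ is replaced by the vertex set of $P_j$. Motzkin's transposition theorem yields $\nu_0,\dots,\nu_p\ge0$ with sum 1, and $\mu_{j,u}\ge0$ indexed by these vertices, such that

$$\sum_l\nu_lc_l+\sum_{j,u}\mu_{j,u}a_j(u)=0,\qquad\nu_0+\sum_l\nu_lr_l+\sum_{j,u}\mu_{j,u}b_j(u)=0.$$

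Choose $v_{j,u}\in V_j$ with $\pi_j(v_{j,u})=u$. Then $\lambda_j^0:=\sum_u\mu_{j,u}$ and $\lambda_j^i:=\sum_u\mu_{j,u}v_{j,u}^i$ satisfy (ii).

**[(ii) $\Rightarrow$ Not (i$_\varepsilon$)]** Write $\lambda_j:=(\lambda_j^i)_{i\ge1}$. If $\lambda_j^0=0$, then $\lambda_j$ is a recession direction of $V_j$, so it vanishes. In every case, therefore, $\lambda_j=\lambda_j^0v_j$ with $v_j\in V_j$. Put $u_j:=\pi_j(v_j)\in U_j^\varepsilon$. For every $x$,

$$\nu_0+\sum_l\nu_l(r_l-c_l^\top x)+\sum_j\lambda_j^0\big(b_j(u_j)-a_j(u_j)^\top x\big)=0.$$

A solution in (i$_\varepsilon$) would make the left side positive. $\square$

Diagonal matrices turn (ii) into a linear program. A standard counting argument shows that they cannot achieve (2.1).

**Proposition 2.3.** *Let $s\ge2$. For all small $\varepsilon$ there is a finite set $U_1\subset\mathbb B$ with the following property. Any nonempty compact $V_1$ described by diagonal matrices, with an affine map $\pi_1$ for which the last sentence of Theorem 2.1 holds for all data, has order at least $c\,\varepsilon^{-(s-1)/4}\log^{-1/2}(1/\varepsilon)$. Here $c>0$ depends only on $s$.*

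**Proof.** Take $q=p=1$, $a_1(u)=(u,1)$, $b_1=0$, $c_1=-(w,1)$ and $r_1=0$. Then (i) fails exactly when $w\in\operatorname{conv}U_1$, (i$_\varepsilon$) fails exactly when $w\in U_1^\varepsilon$, and (ii) holds exactly when $w\in\pi_1(V_1)$. So the polytope $\pi_1(V_1)$ satisfies (2.2).

Let $\Sigma$ be a maximal $2\sqrt\varepsilon$-separated subset of the unit sphere. Its size has order $\varepsilon^{-(s-1)/2}$, and distinct points of $\Sigma$ have inner product at most $1-2\varepsilon$. As $U_1$ runs over the subsets of $\Sigma$ with at least two points, the polytopes $\pi_1(V_1)$ lie in $2\mathbb B$ and have mutual Hausdorff distances at least $\varepsilon$. By [2, Theorem 1], if every member of such a family $\mathcal P$ has an extended formulation with $m$ linear inequalities, then

$$m^2\ge\frac{\log|\mathcal P|}{8s\,(1+\log(4/\varepsilon)+\log\log|\mathcal P|)}.$$

This gives the claim. $\square$

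For semidefinite formulations, the counting method of [2,6] only reaches the exponent $(s-1)/8$. We leave open the best exponent in (2.1).

## 3. Semidefinite factorization of the Fenchel–Young gap

This section proves Theorem 2.2, and its notation is independent of (SR). We write $S$ as a sum of kernels, one for each dyadic scale, each of which is constant except where $S$ is small.

The first lemma factors a kernel that is constant with few exceptions. It extends the known fact that the $n\times n$ matrix with zero diagonal and all other entries 1 has positive semidefinite rank $O(\sqrt n)$ (cf. [10,15]).

**Lemma 3.1** (Sparse exceptions). *Let $\mathcal E$ be a nonempty family of subsets of $[n]$, each of size at most $k$. Let $\mathcal V$ be the set of $v\in[0,2]^n$ that equal $1$ outside some member of $\mathcal E$. The kernel $(v,j)\mapsto v_j$ on $\mathcal V\times[n]$ has positive semidefinite rank*

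$$O\big((\sqrt n+k)\log^4(2n)\log(2|\mathcal E|)\big).$$

**Proof.** We may assume $1\le k\le n$. Put $\ell:=\lceil C\log(2n)\rceil$ with $C$ a large absolute constant, $T:=2\ell^2$, and $m:=\lceil\sqrt{2n}\rceil+100Tk$. A *drawing* is an injection of $[n]$ into the edges of the complete bipartite graph $K_{m,m}$. Take $T$ independent uniform drawings and fix $E\in\mathcal E$.

In drawing $t$, let $\Gamma_t$ be the graph formed by $E$. Let $F_t$ consist of those $j\in[n]$ whose endpoints are joined by a path in $\Gamma_t$. Call $j\notin E$ *blocked* in drawing $t$ if it has an endpoint in $\Gamma_t$. We claim that, with probability at least $1/2$:

1. every $\Gamma_t$ is a forest;
2. no $j$ is blocked in more than $\ell$ drawings;
3. in each drawing $t$, each vertex meets at most $\ell$ edges of $\bigcup_{t'\ne t}F_{t'}$.

Conditionally on the positions of any other edges, an edge contains a given vertex with probability at most $2/m$. It occupies a given position with probability at most $2/m^2$. Thus the expected numbers of paths and cycles of length $r$ in $\Gamma_t$ are at most $2k(2k/m)^{r-1}$ and $(2k/m)^r$, respectively. So property 1 fails with probability at most $1/50$, and $\sum_t|F_t|>m$ has probability at most $4kT/m\le1/25$.

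A given $j$ is blocked in a given drawing with probability at most $4k/m\le1/T$. So property 2 fails with probability at most $n/\ell!$. The set in property 3 is independent of drawing $t$. Hence the probability that property 3 fails while $\sum_t|F_t|\le m$ is at most $2mT\,2^\ell/\ell!$. The claim follows.

Assume properties 1–3, and let $v\in[0,2]^n$ equal 1 outside $E$. Working outwards along each tree of $\Gamma_t$, assign unit vectors to its vertices so that the two ends of each $j\in E$ have inner product $1-v_j$. Use orthogonal subspaces for different trees, and further orthonormal vectors for the vertices outside $\Gamma_t$. Let $Z_t$ be the Gram matrix, of order $2m$. If $j$ is drawn as $ab$, put

$$K_t(j):=\tfrac12(e_a-e_b)^\top Z_t(e_a-e_b)=1-Z_t(a,b),$$

where $e_a,e_b$ are coordinate vectors. Then $K_t(j)=v_j$ unless $j\in F_t\setminus E$. In that case $j$ is blocked and the error is at most 1. So $\tau_j:=\sum_t(K_t(j)-v_j)$ satisfies $|\tau_j|\le\ell$.

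For each $j$ with $\tau_j\ne0$, divide $\tau_j$ equally among the drawings in which $j$ is not blocked. Add each share to the two entries of $Z_t$ belonging to $j$. These changes lie in the identity block indexed by the vertices outside $\Gamma_t$. Each has absolute value at most $\ell/(T-\ell)\le1/\ell$, and by property 3 each row receives at most $\ell$ of them. So $Z_t$ remains positive semidefinite, and now $v_j=T^{-1}\sum_tK_t(j)$ for every $j$.

Finally, we can choose $\lceil\log(2|\mathcal E|)\rceil$ tuples of drawings so that one of them has properties 1–3 for each $E$. Each $v$ uses such a tuple and assigns zero matrices to the others. $\square$

We now fix some conventions. Condition (2.3) also holds for $f^*$, so every statement below remains true when $(x,f)$ and $(y,f^*)$ are exchanged. Moreover,

$$S\ge0,\qquad\big|S(x,y)-\tfrac12\|x-y\|^2\big|\le2d+2.\tag{3.1}$$

Thus $S\le\delta_0:=4d+2$ on $Q\times Q$. Adding a nonnegative constant raises the rank by at most one. It therefore suffices to factor $S+2\varepsilon$ when $\delta_0/\varepsilon$ is a sufficiently large power of 2. The numbers $\delta_0,\delta_0/2,\dots,\varepsilon$ are called *scales*. Put

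$$M:=\lceil\varepsilon^{-d/5}\rceil,\quad L:=\lceil(d+2)\log(1/\varepsilon)\rceil,\quad\zeta:=2^{-L},$$

$$D:=(L^2+2)^{d+1},\quad\theta:=\frac1{100L^2D},\quad\eta:=\frac\theta{200}.$$

Note that $\varepsilon^{-d/2}\le M^{5/2}$. From now on $c$ and $C$ are positive constants depending only on $d$, and $A\lesssim B$ means $A\le CL^CB$.

A kernel has *cost* $\lesssim r$ if it is within uniform distance $\lesssim\zeta$ of a kernel $K'$ with $\operatorname{rk}K'\lesssim r$. Costs add over sums of $\lesssim1$ kernels. They also add over partitions into any number of rectangles, because errors on disjoint rectangles do not accumulate.

For $\lambda_0>0$, a function of $y$ on a subset of $Q$ is *$\lambda_0$-flat* if it is within uniform distance $\lesssim\zeta$ of a polynomial $P$ in $(y,f^*(y))$, of degree at most $L^2+1$, such that

$$|P-\lambda|\le\lambda/(3D)\ \text{ on that subset, for some }\lambda\in[0,3\lambda_0/2].$$

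The polynomials of this degree form a space of dimension at most $D$. We use Auerbach's lemma: a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Lemma 3.2** (Flat exceptions). *Let $Y\subset Q$ be divided into $n\le\varepsilon^{-C}$ parts. Suppose that each row $K(x,\cdot)$ of a kernel on $X\times Y$ equals $\lambda_0$ outside a set $E(x)$ of at most $k$ parts, and is $\lambda_0$-flat on each of these parts. If $E(x)$ takes at most $\varepsilon^{-C}$ values, then $K$ has cost $\lesssim\sqrt n+k$.*

**Proof.** On each part, take an Auerbach basis $b_1,\dots,b_D$ of the polynomial space in the supremum norm, padded with zeros if necessary. The $2D$ functions $(1\pm b_i)/(2D)$ are nonnegative and sum to 1. For $P$ and $\lambda$ as above, $P-\lambda=\sum_ia_ib_i$ with $|a_i|\le\lambda/(3D)$. Hence

$$P=\sum_{i,\pm}(\lambda\pm Da_i)\frac{1\pm b_i}{2D},$$

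with coefficients in $[0,2\lambda_0]$. On parts outside $E(x)$, take all coefficients equal to $\lambda_0$. Now divide by $\lambda_0$ and apply Lemma 3.1 with $2Dn$ indices and $2Dk$ exceptions. $\square$

To count exceptions we need an operator bound. A version with one variable restricted to a lattice is due to Korsky [13, Theorem 3.2]. We include a proof of the continuous form.

**Lemma 3.3.** *For $t>0$ and nonnegative $h_1,h_2\in L^2(\mathbb R^d)$,*

$$\iint_{S\le t}h_1(x)h_2(y)\,dx\,dy\le(2\pi^2t)^{d/2}\|h_1\|_2\|h_2\|_2.$$

**Proof.** First let $d=1$, assuming only that $f$ is finite, convex and superlinear. The sections of $E:=\{S\le t\}$ at $x$ and at $y$ are compact intervals of positive lengths $\alpha(x)$ and $\beta(y)$. For $(x,y),(x',y')\in E$,

$$(x-x')(y-y')=S(x,y')+S(x',y)-S(x,y)-S(x',y')\ge-2t.$$

If the section at $y$ is $[a,b]$ and $a<x<b$, this gives $\alpha(x)\le2t/(x-a)+2t/(b-x)$. Consequently

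$$\int_a^b\sqrt{\alpha(x)}\,dx\le\pi\sqrt{2t\beta(y)}.$$

The symmetric inequality also holds. By Schur's test, the integral operator with kernel $\mathbf 1_E$ has norm at most $\pi\sqrt{2t}$.

For general $d$, define

$$F_k(y_1,\dots,y_k,x_{k+1},\dots,x_d):=\sup_{x_1,\dots,x_k}\Big(\sum_{i\le k}x_iy_i-f(x)\Big)$$

and $S_k:=F_k-F_{k-1}-x_ky_k$. Then $S=\sum_{k=1}^dS_k$. With the other variables fixed, $-F_{k-1}$ is finite, convex and superlinear in $x_k$, and $F_k$ is its conjugate. So $S_k\ge0$, and the operator that replaces the variable $x_k$ by $y_k$ through the kernel $\mathbf 1_{S_k\le t}$ has norm at most $\pi\sqrt{2t}$. The composition of these $d$ operators has kernel $\prod_k\mathbf 1_{S_k\le t}\ge\mathbf 1_{S\le t}$. $\square$

For each scale $\delta$, define the distance

$$\rho_\delta(x,x'):=\sup_{y\in\mathbb R^d}\Big|\ln\frac{S(x,y)+\delta}{S(x',y)+\delta}\Big|.$$

Choose a maximal set of *centres* $x_i\in Q$ at mutual distances greater than $\eta$. Partition $Q$ into *$x$-cells*, one for each centre, each within distance $\eta$ of its centre. The *weight* of a cell is $v_i:=|\partial_\delta f(x_i)|$, where $\partial_\delta f(x):=\{y\mid S(x,y)\le\delta\}$.

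Define $y$-cells, with centres $y_j$ and weights $w_j$, symmetrically. On a product of two cells, $S+\delta$ is within a factor $e^{2\eta}$ of its value at the centres. These cells are a functional version of the Macbeath regions used in [1].

**Lemma 3.4** (Counting cells). *At each scale $\delta$ the following hold.*

(a) *We have $c\delta^d\le v_i\le C$. If a measurable set $\Omega$ contains $\partial_\delta f(x_i)$ for all $i\in I$, then $\sum_Iv_i\lesssim|\Omega|$. In particular, the total weight is $\lesssim1$ and there are $\lesssim\delta^{-d}$ cells.*

(b) *For $H\ge1$, the number of $(i,j)\in I\times J$ with $S(x_i,y_j)\le H\delta$ is*

$$\lesssim(H/\delta)^{d/2}\Big(\sum_Iv_i\Big)^{1/2}\Big(\sum_Jw_j\Big)^{1/2}.$$

(c) *A cell meets at most $C$ cells of any given scale $\delta'\ge\delta/2$.*

**Proof.** Let $x\in Q$ and $y^0\in\partial f(x)$. By (3.1), $\partial_\delta f(x)$ lies in a fixed ball, and the convex function $S(x,\cdot)$ is uniformly Lipschitz near that ball. As $S(x,y^0)=0$, the bounds on $v_i$ follow.

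Let $W:=\delta(\partial_\delta f(x)-\partial_\delta f(x))^\circ$, where $\circ$ denotes the polar set. John's theorem gives $|W|\ge c\delta^d/|\partial_\delta f(x)|$. Take $u\in tW$ with $0<t\le1$. For any $y$, convexity puts $y^0+\frac{\delta}{S(x,y)+\delta}(y-y^0)$ in $\partial_\delta f(x)$. Hence

$$|u^\top(y-y^0)|\le t(S(x,y)+\delta).$$

We also have the identity

$$S(x+u,y)=S(x,y)+S(x+u,y^0)-u^\top(y-y^0).$$

Taking $y\in\partial f(x+u)$ shows that $S(x+u,y^0)\le t\delta$. Therefore $|S(x+u,y)-S(x,y)|\le2t(S(x,y)+\delta)$ for all $y$.

Now take $t=\eta/10$. We obtain sets $O_i$, within distance $\eta/2$ of $x_i$, of volume exactly $\kappa\delta^d/v_i$, where $\kappa:=c\eta^d$. They are disjoint. For finite $I$, the function $h_1:=\sum_Iv_i\mathbf 1_{O_i}$ has integral $\kappa\delta^d$ over each $O_i$, and $\|h_1\|_2^2=\kappa\delta^d\sum_Iv_i$.

Since $S\le2\delta$ on $O_i\times\partial_\delta f(x_i)$, Lemma 3.3 with $h_2=\mathbf 1_\Omega$ gives

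$$\kappa\delta^d\sum_Iv_i\le C\delta^{d/2}\Big(\kappa\delta^d\sum_Iv_i\Big)^{1/2}|\Omega|^{1/2}.$$

This proves (a), including the finiteness of the set of centres.

For (b), construct $h_2$ from the $y$-cells in the same way and apply Lemma 3.3 with $t=3H\delta$. Each counted pair contributes $\kappa^2\delta^{2d}$ to the integral.

For (c), note that $\rho_{\delta'}\le2\rho_\delta$. The centres $x'$ of the cells in question are thus within $\rho_{\delta'}$-distance $3\eta$ of the given centre $x_i$. The functions $(S(x',\cdot)+\delta')/(S(x_i,\cdot)+\delta')$ span a space of dimension at most $d+2$. In the supremum norm they are within $4\eta$ of 1 and at least $\eta/2$ apart. A comparison of volumes bounds their number. $\square$

We next decompose $S$. Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and

$$\psi'(t)=\begin{cases}1,&t\le1,\\(1-(t-1)^L)^L,&1\le t\le2,\\0,&t\ge2.\end{cases}$$

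This function is concave and nondecreasing. On any interval of length at most $1/(2L)$, it is within $\zeta$ of a polynomial of degree at most $L^2+1$. Indeed, use $t$ if the interval contains 1, use $\psi(2)$ if it contains 2, and use $\psi$ itself otherwise.

Put $g_1(t):=2\psi(t/2)-\psi(t)$ and $g_2:=1+\psi$. If $\Lambda=2^k\varepsilon$ with $k\ge0$ an integer, telescoping gives, on $Q\times Q$,

$$S+\varepsilon=\sum_{\text{scales }\delta:\ \Lambda\le\delta<\delta_0}\delta\,g_1(S/\delta)+\big(\varepsilon+\Lambda\psi(S/\Lambda)\big).\tag{3.2}$$

For $\Lambda=\varepsilon$, the last term is $\varepsilon g_2(S/\varepsilon)$.

Each $g\in\{g_1,g_2\}$ is nonnegative, nondecreasing and constant on $[4,\infty)$, with $g(4)\ge1$. It also satisfies

$$g'\le4L^2(g+\zeta).\tag{3.3}$$

This is clear for $g_2$, and $g_1$ vanishes on $[0,1]$. For $0\le u\le1$ we have $u^L\le g_1'(1+u)\le Lu^L$, so $g_1(1+u)\ge u^{L+1}/(L+1)$. Considering $u\le1/2$ and $u\ge1/2$ separately proves (3.3) on $[1,2]$. Beyond 2, use $g_1\ge1/(L+1)$ and $g_1'\le1$.

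**Lemma 3.5** (One scale). *Let $g\in\{g_1,g_2\}$ and $X,Y\subset Q$. If $X$ or $Y$ meets $\lesssim M^2$ cells of scale $\delta$, then $g(S/\delta)$ has cost $\lesssim M$ on $X\times Y$.*

**Proof.** *Step 1: a general bound.* Suppose that $S(x,\cdot)/\delta$ varies by at most $\theta$ on some set, and let $\lambda$ be a value of $g(S/\delta)+18D\zeta$ there. By (3.3), this function stays within $\lambda/(6D)$ of $\lambda$. It is also within $3\zeta\le\lambda/(6D)$ of a polynomial of the permitted degree. So $g(S(x,\cdot)/\delta)$ is $g(4)$-flat on that set. Lemma 3.2 now yields the following.

> $(*)$ Let both sides of a rectangle be divided into at most $\varepsilon^{-C}$ parts, with some pairs of parts *linked*. Suppose that $S\ge4\delta$ on unlinked products, and that $S$ varies by at most $\theta\delta$ on each linked product. If one side has $n$ parts and each part on the other side has at most $k$ links, then $g(S/\delta)$ has cost $\lesssim\sqrt n+k$ on the rectangle.

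Call two cells *adjacent* if $S(x_i,y_j)\le6\delta$. On a product of adjacent cells, $S\le7\delta$ and $S$ varies by at most $35\eta\delta$. On any other product of cells, $S>11\delta/2$. Hence $(*)$ applies to cells, with adjacent pairs as links.

*Step 2: cells of small degree.* By Lemma 3.4 there are $\lesssim M^{5/2}$ adjacent pairs. Suppose that $Y$ meets $\lesssim M^2$ cells. By $(*)$, the $x$-cells of degree at most $M$ can be removed at cost $\lesssim M$. This leaves $\lesssim M^{3/2}$ $x$-cells. The $y$-cells of degree at most $M$ can then be removed in the same way, leaving $\lesssim M^{3/2}$ cells on each side.

Sort the remaining cells into $O(L)$ dyadic classes by weight. It suffices to treat one class of $x$-cells, with weights in $(v/2,v]$, against one class of $y$-cells, with weights in $(w/2,w]$. The situation is now symmetric, so assume $v\le w$. By Lemma 3.4(a), the number $n$ of these $y$-cells satisfies

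$$n\lesssim\min\{M^{3/2},1/w\}.\tag{3.4}$$

*Step 3: cells with a common adjacent cell.* Suppose that a cell of the $x$-class, with centre $x_0$, is adjacent to all members of a set $\mathcal B$ of $2M$ cells of the $y$-class. For $x\in Q$ put

$$\bar x:=(x+x_0)/2,\qquad\gamma(x):=f(x)+f(x_0)-2f(\bar x)\ge0.$$

Then

$$S(x,y)+S(x_0,y)=2S(\bar x,y)+\gamma(x).\tag{3.5}$$

Divide the $x$-side into new parts. The points with $\gamma(x)>11\delta$ form one part, which has no links. Sort the others by the cell containing $\bar x$ and by $\lfloor\gamma(x)/(\eta\delta)\rfloor$. Link such a part to $j\in\mathcal B$ when its midpoint cell is adjacent to $j$.

If $S(x,y)<4\delta$ and $y$ lies in a cell of $\mathcal B$, the right side of (3.5) is less than $11\delta$. The corresponding parts are then linked. On a linked product, (3.5) shows that $S$ varies by at most $106\eta\delta\le\theta\delta$. So $(*)$ applies to the new parts.

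Let $x_i$ be the centre of a midpoint cell that occurs. If $y\in\partial_\delta f(x_i)$, then $S(\bar x,y)\le2\delta$, and (3.5) gives $S(x_0,y)\le15\delta$. By convexity, $|\partial_{15\delta}f(x_0)|\le15^dv$. Lemma 3.4(a) shows that the midpoint cells have total weight $\lesssim v$. Each gives rise to $\lesssim1$ parts. By Lemma 3.4(b), the number $E$ of links satisfies

$$E\lesssim M^{5/2}(vMw)^{1/2}\le M^3w.$$

Choose $M$ cells of $\mathcal B$ with at most $E/M$ links each, and consider the whole $x$-class against these cells. By $(*)$, the new parts with at most $E/M$ links together cost $\lesssim\sqrt M+E/M$. There are at most $M$ other parts, and $(*)$ with the sides exchanged gives the same bound for them. Thus these $M$ $y$-cells can be removed at cost $\lesssim\sqrt M+M^2w$.

*Step 4: summation.* Repeat Step 3 as long as possible. By (3.4), the total cost is

$$\lesssim\frac nM\big(\sqrt M+M^2w\big)\lesssim M.$$

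Afterwards each cell of the $x$-class is adjacent to fewer than $2M$ remaining $y$-cells. One more use of $(*)$ finishes the proof. $\square$

At fine scales, both sides may have far more than $M^2$ cells. We then treat all the remaining scales together by sharing one factorization among distant cells. Such sharing is used for linear formulations in [14,16]. Here we arrange that the unwanted terms it creates are sparse, so that Lemma 3.2 can absorb them.

Put $c_0:=4(d+2)$. Given a scale $\delta$, let $\Lambda$ be the least number of the form $2^k\delta$ with $\Lambda\ge4Dc_0\delta$. Thus $\Lambda\lesssim\delta$. Call two cells of scale $\delta$ *neighbours* if $S(x_i,y_j)\le3\Lambda$. On any other product of cells, $S\ge2\Lambda$.

**Lemma 3.6** (All fine scales). *Suppose that $Y$ meets $\lesssim M^2$ cells of scale $\delta$. Suppose also that each cell meeting $X$ has at most $\Delta$ neighbours, where $\Delta$ is an integer with $\Delta\lesssim\delta^{-d/2}/M^2$. Then $\Phi:=\varepsilon+\Lambda\psi(S/\Lambda)$ has cost $\lesssim M$ on $X\times Y$.*

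**Proof.** If $\Delta=0$, then $\Phi$ is constant. So let $\Delta\ge1$.

*Step 1: labels.* On a $y$-cell $j$, let $\mathcal A$ be the space of affine functions of $(y,f^*(y))$, with the supremum norm. We claim that there are $\sigma\lesssim(\delta/\varepsilon)^{d/2}$ functions $z_{j,1},\dots,z_{j,\sigma}\in\mathcal A$ with the following properties. They take values in $[0,c_0\delta]$, the first is zero, and every $z\in\mathcal A$ with $0\le z\le2\delta$ is within $\varepsilon/(3D)$ of their convex hull.

To see this, choose $k=\dim\mathcal A\le d+2$ points $y^i$ of the cell whose evaluation determinant is, in absolute value, at least half its supremum. Put $\mu(z):=2\sum_iz(y^i)$. Cramer's rule gives $\|z\|\le\mu(z)\le2k\|z\|$ for $z\ge0$. The compact convex set $\{z\ge0\mid\mu(z)=1\}$ lies in the unit ball and has dimension at most $d+1$. By the Bronshtein–Ivanov theorem [7] and John's theorem, it is within $\tau$ of the convex hull of at most $C\tau^{-d/2}$ of its points. Take $\tau=\varepsilon/(3Dc_0\delta)$, multiply these points by $c_0\delta$, and add zero. This proves the claim.

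Padding with zeros, we use the same $\sigma$ for every cell. Note that

$$\Delta\sigma\lesssim\varepsilon^{-d/2}/M^2\le\sqrt M.\tag{3.6}$$

*Step 2: isolating neighbours.* We use two-level hashing, as in [11]. Distribute the cells meeting $Y$ at random among $\Delta$ buckets. By Chernoff's bound and Lemma 3.4(a), there is an outcome in which each bucket has $\lesssim M^2/\Delta$ cells and contains at most $\ell\lesssim1$ neighbours of any cell meeting $X$.

A random colouring with $\ell^2$ colours is injective on a given set of at most $\ell$ cells with probability at least $1/2$. So there is a list of $\lesssim1$ colourings of the $y$-cells such that, for each cell meeting $X$ and each bucket, one of them is injective on the neighbours in that bucket. Select one such colouring for each cell and bucket.

For each bucket, colouring and colour, form a rectangle. Its $x$-side consists of the points whose cells selected this colouring for this bucket. Its $y$-side consists of the points in the cells of this bucket that have this colour. These $\lesssim\Delta$ rectangles partition $X\times Y$. In each of them, every $x$-cell has at most one neighbour.

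*Step 3: the shared kernel.* In each rectangle, divide the $y$-cells into $\lesssim M$ groups of size at most $\lceil M/\Delta\rceil$. We define a kernel $G$ on the rectangle as follows.

If the cell of $x$ has no neighbour there, put $G(x,\cdot):=c_0\delta$. Otherwise let $j$ be the neighbour, and choose a probability vector $p(x)$ on $[\sigma]$. When $S(x,y_j)\le\delta$, we have $S(x,\cdot)\le2\delta$ on cell $j$, and Step 1 lets us arrange that

$$\Big|S(x,\cdot)-\sum_ap_a(x)z_{j,a}\Big|\le\frac\varepsilon{3D}\quad\text{on cell }j.$$

When $S(x,y_j)>\delta$, put all the mass on $a=1$. For $y$ in cell $j'$, define

$$G(x,y):=\begin{cases}\sum_ap_a(x)z_{j',a}(y),&\text{if }j'\text{ is in the group of }j,\\c_0\delta,&\text{otherwise.}\end{cases}$$

Associate with $y$ a vector indexed by the pairs (group, label) and one additional index. Its entries are $z_{j',a}(y)/(c_0\delta)$ at the $\sigma$ pairs belonging to its own group, and 1 elsewhere. Then $G(x,y)/(c_0\delta)$ is an average of the entries of this vector, with weights depending only on $x$. By Lemma 3.1, $\operatorname{rk}G\lesssim\sqrt{M\sigma}+\sigma$ on the rectangle. Summing over the rectangles and using (3.6), we get

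$$\operatorname{rk}G\lesssim\Delta\big(\sqrt{M\sigma}+\sigma\big)\lesssim M\quad\text{on }X\times Y.$$

*Step 4: the remainder.* Outside the groups that contain a neighbour of the cell of $x$, the row $(\Phi-G)(x,\cdot)$ equals

$$\lambda_0:=\varepsilon+\Lambda\psi(2)-c_0\delta\ge3Dc_0\delta.$$

These groups contain at most $\Delta\lceil M/\Delta\rceil\lesssim M$ cells, and they depend only on the cell of $x$. We check that the row is $\lambda_0$-flat on each such cell $j$.

- If $j$ is not a neighbour, the row equals $\lambda_0+c_0\delta-G$. It lies in $\mathcal A$ and is within $c_0\delta\le\lambda_0/(3D)$ of $\lambda_0$.
- If $j$ is a neighbour and $S(x,y_j)\le\delta$, the row equals $\varepsilon+S-G$. It lies in $\mathcal A$ and is within $\varepsilon/(3D)$ of $\varepsilon\le\lambda_0$.
- If $j$ is a neighbour and $S(x,y_j)>\delta$, the row equals $\Phi$. On this cell, $S(x,\cdot)$ is within a factor $1\pm4\eta$ of $S(x,y_j)\le4\Lambda$. By concavity of $\psi$, the row is within $4\eta\lambda\le\lambda/(6D)$ of $\lambda:=\Phi(x,y_j)\in[\delta,3\lambda_0/2]$. Since $S/\Lambda$ varies by at most $32\eta$, the row is also within $\Lambda\zeta\le\lambda/(6D)$ of a polynomial of the permitted degree.

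By Lemma 3.2, $\Phi-G$ has cost $\lesssim M$. $\square$

**Proof of Theorem 2.2.** We pass through the scales in decreasing order. At scale $\delta$ we keep one untreated rectangle $X\times Y$, one side of which meets $\lesssim M^2$ cells. At scale $\delta_0$ we can take $Q\times Q$, by Lemma 3.4(a).

Suppose that $\delta>\varepsilon$ and, by symmetry, that $Y$ is the side with few cells. By Lemma 3.4, the total number $E$ of pairs of neighbours is $\lesssim\delta^{-d/2}$. At most $M^2$ $x$-cells have more than $E/M^2$ neighbours. Let $X'$ be the part of $X$ in these cells.

On $(X\setminus X')\times Y$, apply (3.2) with the $\Lambda$ of Lemma 3.6. That lemma bounds the cost of the last term. Lemmas 3.4(c) and 3.5 bound the cost of each of the $O(L)$ other terms. Hence $S+\varepsilon$ has cost $\lesssim M$ there. We continue with $X'\times Y$ at scale $\delta/2$, where $X'$ meets at most $CM^2$ cells by Lemma 3.4(c). In particular, the constants do not grow from one scale to the next.

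At scale $\varepsilon$, use (3.2) with $\Lambda=\varepsilon$ and apply Lemma 3.5 to every term. Since there are $O(L)$ rectangles in all, we obtain

$$S+\varepsilon=K+e\ \text{ on }Q\times Q,\qquad\operatorname{rk}K\lesssim M,\qquad\sup|e|\lesssim\zeta.$$

It remains to absorb $e$. Its rows span a space of dimension $R\le(\operatorname{rk}K)^2+d+2\lesssim M^2$. As $\zeta\le\varepsilon^{d+2}$, we have $R\sup|e|\le\varepsilon$ for small $\varepsilon$. Expanding the rows in an Auerbach basis and rescaling gives

$$e(x,y)=\varepsilon\langle a(x),b(y)\rangle$$

with vectors $a(x),b(y)\in\mathbb R^R$ of Euclidean norm at most 1. Pad these vectors with zeros and arrange them as square matrices of order $r=\lceil\sqrt R\rceil$. With Frobenius norms,

$$2+2\langle a,b\rangle=\|a+b\|^2+(1-\|a\|^2)+(1-\|b\|^2).$$

The matrix $a+b$ is the product of $(a\ \ I)$ and $\binom Ib$, so the first term on the right has positive semidefinite rank at most $2r$. Each of the other two has rank at most 1. Therefore

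$$\operatorname{rk}(S+2\varepsilon)\le\operatorname{rk}K+2r+2\lesssim M.\qquad\square$$

## 4. Application to robust multiobjective optimization

We return to the notation of Section 2, with nonempty $U_j\subset\mathbb B$, and consider

$$\min\{(c_1^\top x,\dots,c_p^\top x)\mid x\in X\}.\tag{RP}$$

For $\tau\ge0$, a point $\bar x\in X$ is a *$\tau$-weakly Pareto solution* if no $x\in X$ satisfies $c_l^\top x<c_l^\top\bar x-\tau$ for all $l$. The case $\tau=0$ gives the weakly Pareto solutions.

**Theorem 4.1** (Optimality conditions). *Let $\bar x\in X$ and $0<\varepsilon<1/2$. Consider system* (ii) *of Theorem 2.1 with $r_l:=c_l^\top\bar x$, whose matrix inequalities have the orders* (2.1).

(a) *If $\bar x$ is a weakly Pareto solution of* (RP), *then* (ii) *is solvable.*

(b) *Suppose that $X$ is bounded and that, for some $x^0$ and $\gamma>0$, we have $a_j(u)^\top x^0\le b_j(u)-\gamma$ for all $u\in U_j$ and all $j$. If* (ii) *is solvable, then $\bar x$ is a $\kappa\varepsilon$-weakly Pareto solution, where $\kappa$ is independent of $\varepsilon$ and $\bar x$.*

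**Proof.** In (a), statement (i) fails, so (ii) holds.

For (b), let $\kappa_1$ bound the Lipschitz constants of the functions $u\mapsto a_j(u)^\top x-b_j(u)$ for $x\in X$. Let $\kappa_2$ bound the oscillation of each objective on $X$. Put $\kappa:=\kappa_1\kappa_2/\gamma$ and $t:=\kappa_1\varepsilon/\gamma$.

If $t\ge1$, then $\kappa\varepsilon\ge\kappa_2$ and the claim is immediate. Otherwise, let $x\in X$. The point $x':=(1-t)x+tx^0$ has slack at least $t\gamma=\kappa_1\varepsilon$ in every constraint of (SR), so $x'\in X_\varepsilon$. Since (i$_\varepsilon$) fails, some $l$ satisfies

$$c_l^\top\bar x\le c_l^\top x'\le c_l^\top x+\kappa\varepsilon.\qquad\square$$

## References

[1] R. Arya, S. Arya, G.D. da Fonseca, D.M. Mount, Optimal bound on the combinatorial complexity of approximating polytopes, arXiv:1910.14459.

[2] G. Averkov, V. Kaibel, S. Weltge, Maximum semidefinite and linear extension complexity of families of polytopes, arXiv:1605.08538.

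[3] A. Barvinok, Approximations of convex bodies by polytopes and by projections of spectrahedra, arXiv:1204.0471.

[4] A. Ben-Tal, L. El Ghaoui, A. Nemirovski, Robust Optimization, Princeton University Press, 2009.

[5] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[6] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015) 179–199.

[7] E.M. Bronshtein, L.D. Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975) 852–853.

[8] T.D. Chuong, Robust alternative theorem for linear inequalities with applications to robust multiobjective optimization, Oper. Res. Lett. 45 (2017) 575–580.

[9] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[10] H. Fawzi, J. Gouveia, P.A. Parrilo, R.Z. Robinson, R.R. Thomas, Positive semidefinite rank, Math. Program. 153 (2015) 133–177.

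[11] M.L. Fredman, J. Komlós, E. Szemerédi, Storing a sparse table with O(1) worst case access time, J. ACM 31 (1984) 538–544.

[12] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248–264.

[13] S. Korsky, Sharp antipode-neighbor bounds in every dimension, arXiv:2610.14037.

[14] M. Kwan, L. Sauermann, Y. Zhao, Extension complexity of low-dimensional polytopes, arXiv:2006.08836.

[15] T. Lee, Z. Wei, R. de Wolf, Some upper and lower bounds on PSD-rank, Math. Program. 162 (2017) 495–521.

[16] Y. Shitov, Sublinear extensions of polygons, arXiv:1412.0728.

[17] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
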